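\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Out}{\mathsf{out}}
\newcommand{\In}{\mathsf{in}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\code}{\mathsf{code}}

\title{Von Neumann--Morgenstern Stable Sets in a Many-to-One Matching Market:
Non-existence and NEXP-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study von Neumann--Morgenstern stable sets in a many-to-one matching market
without transfers, for the three domination relations that define the weak
core, the strong core, and the super core. For one-to-one markets with strict
preferences, Wako proved that there is exactly one stable set and that a
description of it can be found in polynomial time. We consider markets with
capacity constraints and strict additive preferences whose weights are given
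in binary. For each of the three relations, we prove that a stable set may fail
to exist even when all capacities are at most two, and that deciding existence
is NEXP-complete when capacities are unbounded. For the relations of the strong
core and the super core, three hospitals suffice for NEXP-completeness, and the
problem is $\Sigma_2^p$-complete under every fixed capacity bound of at least two.
\end{abstract}

\section{Introduction}

A matching $\sigma$ dominates a matching $\mu$ when some coalition can carry out
its part of $\sigma$ alone and would rather do so than stay in $\mu$. Two
classical solution concepts come from this relation. The core consists of the
undominated matchings. A stable set of von Neumann and Morgenstern~\cite{vNM},
called a \emph{vNM set} below, is a set of matchings whose members do not
dominate one another and together dominate all other matchings. Thus, the core
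counts every objection, while a vNM set counts only the objections that lead to
an accepted outcome. Lucas~\cite{Lucas} showed that a cooperative game with
transferable utility may have no vNM set. We ask about existence in the
many-to-one market of Gale and Shapley~\cite{GS}.

Bonifacio, Juarez, Neme, and Oviedo~\cite{BJNO} distinguished three kinds of
domination in this market. In strong domination, all members of the coalition
gain. In weak domination, no member loses and some member gains. In super weak
domination, no member loses and some member changes partners. The corresponding
cores are the weak core, the strong core, and the super core. For responsive
preferences with ties, they showed that the weak core contains the weakly stable
matchings, and that the other two cores consist exactly of the strongly stable
and the super-stable matchings. Kamiyama~\cite{Kamiyama} extended these results
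from capacities to matroid constraints, and deduced that non-emptiness of the
strong core and of the super core can be decided in polynomial time. Hence, for
these two cores, coalitions can be replaced by doctor--hospital pairs.

Earlier work suggests that the same might be true for vNM sets. For one-to-one
markets with strict preferences, Ehlers~\cite{Ehlers} proved that a vNM set is a
distributive lattice. Wako~\cite{Wako} proved that it exists, is unique, and can
be described in polynomial time (see also \cite{LMNO}). Ehlers and
Morrill~\cite{EM} proved existence and uniqueness in many-to-one markets with
strict preferences when domination by coalitions is replaced by domination by
pairs, and Faenza and Zhang~\cite{FZ} gave fast algorithms for this variant. On
the other hand, Ehlers~\cite{Ehlers} observed that his characterization does not
extend to many-to-one markets. Faenza, Stein, and Wan~\cite{FSW} proved
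coNP-hardness results in the non-bipartite roommates model, and Karmokar and
Mishra~\cite{KM} studied vNM sets in job markets with salaries. To our knowledge,
neither the existence of vNM sets in the many-to-one market of Gale and Shapley
nor the complexity of deciding it has been determined.

In this paper, we settle both questions for all three relations. Our
constructions need only capacity constraints and strict additive preferences, so
all three cores are non-empty. For each relation, a vNM set may fail to exist
when all capacities are at most two. With unbounded capacities and weights in
binary, deciding existence is NEXP-complete (Theorem~\ref{thm:main}). In
particular, there is no polynomial-time algorithm, and this conclusion needs no
complexity assumption. For weak and super weak domination, the problem is
NEXP-complete already with three hospitals and two acceptable hospitals per
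doctor, and it is $\Sigma_2^p$-complete for every fixed capacity bound of at
least two (Theorem~\ref{thm:two}).

The source of the hardness is that a hospital can object only together with the
entire staff that it has in an accepted matching. The family of accepted staffs
can therefore store exponentially many bits. Equation~\eqref{eq:fix} below, which
describes such families, has the form of the stable model condition in logic
programming~\cite{GL}. We use it to turn a digraph given by a circuit into a
market whose vNM sets correspond bijectively to the kernels of the digraph.

\section{Preliminaries}

We write $[n] := \{1,\dots,n\}$ and compare vectors coordinatewise. The all-ones
vector is denoted by $\mathbf{1}$. The index $t$ always ranges over the integers
modulo $3$. A \emph{kernel} of a digraph, possibly with loops, is a vertex set
$K$ such that a vertex $v$ is in $K$ if and only if there is no arc $(u,v)$ with
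$u \in K$.

\subsection{Setting}

A market in the model of \cite{Kamiyama} has a set $D$ of doctors, a set $H$ of
hospitals, and a bipartite graph of acceptable pairs. Each doctor has a weak
order on her acceptable hospitals and prefers all of them to being unmatched.
Each hospital has a matroid on its acceptable doctors and a responsive weak order
on the independent sets. A \emph{matching} $\mu$ gives pairwise disjoint
independent sets $\mu(h)$ to the hospitals. The hospital of a doctor $d$ is
denoted by $\mu(d)$, and $\mu(d) = \emptyset$ if she is unmatched. The weak and
strict preferences of an agent $a$ are denoted by $\succsim_a$ and $\succ_a$.

We need this generality only for the upper bound in Theorem~\ref{thm:main}. Our
constructions produce \emph{standard markets}, defined as follows. The doctors
are numbered $d_1,d_2,\dots$, and each has a strict preference list. Each hospital
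$h$ has a positive capacity and a non-negative integer weight $w_h(d)$, given in
binary, for each acceptable doctor $d$. It may take any set $S$ of acceptable
doctors within its capacity, and it prefers sets with a larger value of
\[
\sum_{d_j \in S} \bigl(w_h(d_j) + 2^{-j}\bigr).
\]
These preferences are strict and additive, and hence responsive. The terms
$2^{-j}$ only break ties: writing $w_h(S) := \sum_{d \in S} w_h(d)$, we have
$S \succ_h T$ whenever $w_h(S) > w_h(T)$ or $S \supsetneq T$.

\subsection{Domination and vNM sets}

Let $\sigma,\mu$ be matchings. A non-empty set $C \subseteq D \cup H$ is
\emph{closed in $\sigma$} if it contains all the $\sigma$-partners of its members.
We say that
\begin{itemize}
\item $\sigma$ \emph{strongly dominates} $\mu$ if, for some $C$ closed in
$\sigma$, we have $\sigma(a) \succ_a \mu(a)$ for all $a \in C$;
\item $\sigma$ \emph{weakly dominates} $\mu$ if, for some $C$ closed in $\sigma$,
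we have $\sigma(a) \succsim_a \mu(a)$ for all $a \in C$ and
$\sigma(a) \succ_a \mu(a)$ for some $a \in C$;
\item $\sigma$ \emph{super weakly dominates} $\mu$ if, for some $C$ closed in
$\sigma$, we have $\sigma(a) \succsim_a \mu(a)$ for all $a \in C$ and
$\sigma(a) \neq \mu(a)$ for some $a \in C$.
\end{itemize}
These are the relations behind the three cores in \cite{BJNO,Kamiyama}. For each
of them, a \emph{vNM set} is a set $\mathcal{V}$ of matchings such that a matching
is in $\mathcal{V}$ if and only if no member of $\mathcal{V}$ dominates it.

\begin{lemma} \label{lem:via}
In a standard market, weak and super weak domination coincide. Moreover, $\sigma$
weakly (resp.\ strongly) dominates $\mu$ if and only if there is a hospital $h$
such that $\sigma(h) \succ_h \mu(h)$, and $h \succsim_d \mu(d)$
(resp.\ $h \succ_d \mu(d)$) for all $d \in \sigma(h)$.
\end{lemma}
\begin{proof}
Given such a hospital, take $C := \{h\} \cup \sigma(h)$. Conversely, let $C$
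witness any of the three relations. Some $a \in C$ has $\sigma(a) \neq \mu(a)$. If
$a$ is a doctor, then she is matched in $\sigma$, and her hospital is in $C$ and
also changes partners. Thus, some hospital $h \in C$ has $\sigma(h) \neq \mu(h)$.
Strictness gives $\sigma(h) \succ_h \mu(h)$, and the condition on the doctors
follows from $\sigma(h) \subseteq C$.
\end{proof}

In the situation of Lemma~\ref{lem:via}, we say that $\sigma$ dominates $\mu$
\emph{via} $h$.

\subsection{Succinct digraphs}

A \emph{succinct digraph} $\Gamma$ has vertex set $\{0,1\}^n$, where $n \ge 2$,
and is given by a Boolean circuit that decides whether a pair $(u,v)$ is an arc.
The next lemma combines Chv\'atal's reduction~\cite{Chvatal} with the
NEXP-completeness of \textsc{Succinct 3SAT} (see \cite{PY} and
\cite[Chapter~20]{Papadimitriou}). In the latter problem, a circuit maps the index
of a clause to its three literals, and we ask whether the formula is satisfiable.

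\begin{lemma} \label{lem:kernel}
Deciding whether a succinct digraph has a kernel is NEXP-hard.
\end{lemma}
\begin{proof}
Join the two literals of each variable by arcs in both directions. For each
clause, add a directed triangle and arcs from each literal of the clause to all
three vertices of the triangle. Unused strings are isolated vertices. A circuit
for this digraph can be built in polynomial time. A kernel contains exactly one
literal of each variable. Since a directed triangle has no kernel, such a choice
extends to a kernel exactly when it satisfies all clauses.
\end{proof}

From now on, a \emph{formula} is a CNF formula in which each clause has two or
three distinct literals. For a succinct digraph $\Gamma$, let $R_0$ be its arc set,
and let $R_1 = R_2 := \{(u,u) \mid u \in \{0,1\}^n\}$. The usual gate-by-gate
translation gives formulas $\Phi_0,\Phi_1,\Phi_2$ of linear size on disjoint sets
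of variables with the following property. The formula $\Phi_t$ has $2n$
distinguished variables $\mathsf{u}_1,\dots,\mathsf{u}_n,
\mathsf{v}_1,\dots,\mathsf{v}_n$, and values $(u,v)$ for them extend to a
satisfying assignment if and only if $(u,v) \in R_t$.

\subsection{Useful lemmas}

In the next two lemmas, one of the three relations is fixed. A set $\mathcal{U}$
of matchings is \emph{sufficient} if every matching outside $\mathcal{U}$ is
dominated by a member of $\mathcal{U}$ that no matching dominates. A
\emph{labeling} of $\mathcal{U}$ assigns finite sets $\Out(\mu)$ and $\In(\mu)$ of
labels to each $\mu \in \mathcal{U}$ so that, for all
$\sigma,\mu \in \mathcal{U}$,
\[
\sigma \text{ dominates } \mu
\quad\Longleftrightarrow\quad
\Out(\sigma) \cap \In(\mu) \neq \emptyset .
\]

\begin{lemma} \label{lem:label}
Given a labeling of a sufficient set $\mathcal{U}$, the vNM sets are in bijection
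with the sets $A$ of labels that satisfy
\begin{equation} \label{eq:fix}
A = \bigcup \{ \Out(\mu) \mid \mu \in \mathcal{U},\ \In(\mu) \cap A = \emptyset \}.
\end{equation}
\end{lemma}
\begin{proof}
A vNM set contains all undominated matchings. Hence, it lies in $\mathcal{U}$ and
is a kernel of the domination digraph on $\mathcal{U}$. Conversely, such a kernel
contains the undominated members of $\mathcal{U}$, so it dominates everything
outside $\mathcal{U}$ and is a vNM set.

Define $f(\mathcal{V}) := \bigcup_{\sigma \in \mathcal{V}} \Out(\sigma)$ and
$g(A) := \{\mu \in \mathcal{U} \mid \In(\mu) \cap A = \emptyset\}$. The kernels
above are the fixed points of $g \circ f$, and the solutions of \eqref{eq:fix} are
the fixed points of $f \circ g$. The maps $f$ and $g$ are mutually inverse between
these two families.
\end{proof}

\begin{lemma} \label{lem:layers}
Let $\Gamma$ be a succinct digraph. Suppose that a sufficient set $\mathcal{U}$
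has a labeling by pairs $(t,v)$, where $v \in \{0,1\}^n$, with the following
properties.
\begin{description}
\item[(L1)] If $(t,v) \in \Out(\mu)$, then $(t-1,u) \in \In(\mu)$ for some $u$ with
$(u,v) \in R_t$.
\item[(L2)] If $(u,v) \in R_t$, then some $\mu \in \mathcal{U}$ has
$(t,v) \in \Out(\mu)$ and $\In(\mu) = \{(t-1,u)\}$.
\end{description}
Then the vNM sets are in bijection with the kernels of $\Gamma$.
\end{lemma}
\begin{proof}
Write $A_t := \{v \mid (t,v) \in A\}$. By (L1) and (L2), equation~\eqref{eq:fix}
says that, for every $t$,
\[
A_t = \{ v \mid (u,v) \in R_t \text{ for some } u \notin A_{t-1} \}.
\]
For $t = 1,2$, this means that $A_0$ and $A_2$ both equal the complement of $A_1$.
Given this, the equation for $t = 0$ says that $A_1$ is a kernel of $\Gamma$.
\end{proof}

A \emph{sum system} is a set of equations of the form $z = x + y$ whose unknowns
take values in $\{0,1\}$.

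\begin{lemma} \label{lem:sum}
From a formula $\Phi$, we can construct in polynomial time a sum system
$\Eq(\Phi)$ of linear size with the following properties. Its unknowns include $m$
and an unknown $\langle \ell \rangle$ for each literal $\ell$.
\begin{description}
\item[(S1)] The only solution with $m = 0$ is the zero vector.
\item[(S2)] The values of the unknowns $\langle \ell \rangle$ in the solutions with
$m = 1$ are exactly the satisfying assignments of $\Phi$.
\item[(S3)] If $\xi \le \xi'$ are solutions with $m = 1$, then $\xi = \xi'$.
\end{description}
\end{lemma}
\begin{proof}
For each variable $x$, take $m = \langle x \rangle + \langle \neg x \rangle$. For
each clause $\ell_1 \vee \dots \vee \ell_k$, take
$\langle \ell_j \rangle = s_j + s_j'$ for $j \in [k]$ with new unknowns. Add
$m = s_1 + s_2$ if $k = 2$. If $k = 3$, add $m = s + s_3$ and $s = s_1 + s_2$ with
one more new unknown $s$. Properties (S1) and (S2) are immediate. For (S3), if
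$\xi \le \xi'$ agree on the left side of an equation, then they agree on both
unknowns on its right side. Starting from $m$, this reaches every unknown.
\end{proof}

The last lemma lets us impose linear equations on matchings. Suppose that we are
given a non-empty strict list and a vector $a(d) \in \mathbb{Z}^r$ for each doctor
$d$, and an integer \emph{bonus} $b_h(d)$ for each acceptable pair. Let $\beta$
send every doctor to her first choice, and let each hospital $h$ have capacity
$|\beta(h)| \ge 1$. A matching $\mu$ is \emph{balanced} if, for every hospital $h$,
\[
|\mu(h)| = |\beta(h)| \quad\text{and}\quad
\sum_{d \in \mu(h)} a(d) = \sum_{d \in \beta(h)} a(d).
\]
A balanced matching matches all doctors. The doctors in
$\mu(h) \setminus \beta(h)$ are the \emph{visitors} of $h$. The bonus of $h$ in
$\mu$ is $\sum_{d \in \mu(h)} b_h(d)$.

\begin{lemma} \label{lem:price}
We can compute in polynomial time weights that turn these data into a standard
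market with the following properties.
\begin{description}
\item[(P1)] No matching weakly dominates $\beta$. If $\beta(h) \succ_h \mu(h)$ for
some $h$, then $\beta$ weakly dominates $\mu$.
\item[(P2)] Every matching that is not balanced is weakly dominated by $\beta$.
\item[(P3)] If $\sigma,\mu$ are balanced and $h$ has a larger bonus in $\sigma$ than
in $\mu$, then $\sigma(h) \succ_h \mu(h)$.
\end{description}
\end{lemma}
\begin{proof}
Put $B := 2 + \sum_d \|a(d)\|_\infty$ and $M := 1 + \sum_{h,d} |b_h(d)|$, and define
\[
\pi(d) := B^r + \sum_{i \in [r]} a(d)_i B^{i-1},
\qquad
w_h(d) := M \pi(d) + b_h(d).
\]
By the choice of $B$, each price $\pi(d)$ is a positive integer, and two sets of
doctors have the same total price exactly when they have the same size and the
same sum of vectors. By the choice of $M$, the weights are positive, and a hospital
compares sets first by price and then by bonus. This gives (P3).

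If $\sigma$ weakly dominates $\beta$ via $h$, then all doctors in $\sigma(h)$ rank
$h$ first. Thus $\sigma(h) \subseteq \beta(h)$, contradicting
$\sigma(h) \succ_h \beta(h)$. The second part of (P1) holds because all doctors in
$\beta(h)$ rank $h$ first.

Let $\mu$ be unbalanced. Then $\mu(h)$ and $\beta(h)$ have different prices for some
$h$. Since $\beta$ matches everyone, the total price of the matched doctors is no
larger in $\mu$ than in $\beta$. Hence, some hospital has a strictly smaller price
in $\mu$, and (P1) gives (P2).
\end{proof}

\section{Results}

We first treat weak domination, which by Lemma~\ref{lem:via} also covers super weak
domination. We then treat strong domination, and combine the constructions in
Theorem~\ref{thm:main}.

\begin{theorem} \label{thm:two}
Consider weak or super weak domination. There is a standard market with capacities
at most two that has no vNM set. For every fixed $c \ge 2$, deciding whether a
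standard market with capacities at most $c$ has a vNM set is
$\Sigma_2^p$-complete.
\end{theorem}
\begin{proof}
Take a sum system in which some equations are marked. A marked equation
$z = x + y$ is called an \emph{arrow} $x \to y$. We construct a market with
capacities at most two and a sufficient set $\mathcal{U}$ whose members correspond
bijectively to the solutions of the system. Identifying the two, we show that, for
$\sigma,\mu \in \mathcal{U}$,
\begin{equation} \label{eq:arrow}
\sigma \text{ weakly dominates } \mu
\quad\Longleftrightarrow\quad
\sigma_x = \mu_y = 1 \text{ for some arrow } x \to y .
\end{equation}

\emph{Construction.}
We define a digraph whose vertices are called seats. For each equation
$z = x + y$, it has a component consisting of two seats $r,r'$ and three directed
paths with two inner seats each. The $x$-path and the $y$-path lead from $r$ to
$r'$, and the $z$-path leads from $r'$ to $r$. For each unknown, the digraph has a
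component that is a directed cycle with two seats for each occurrence of the
unknown. For each occurrence, pair the two inner seats of its path with its two
seats on the cycle. The two pairs form two hospitals of capacity two. If the
equation is marked, insert an \emph{extra} seat on the $x$-path immediately after
$r$. Each unpaired seat is a hospital of capacity one.

Each seat is owned by its own doctor. She ranks the hospital of her seat first,
followed by the hospitals of its out-neighbors. The owner of $r$ prefers the
out-neighbor on the $x$-path to that on the $y$-path. All doctors other than the
owners of the seats $r$ have lists of length two. Let $a(d)$ be the unit vector
indexed by the component of $d$'s seat.

Owners have bonus $0$ at their own hospitals. A visitor at a hospital of capacity
one has bonus $1$. At one of the two hospitals of an occurrence, the visitor from
the equation's component has bonus $2$ and the visitor from the unknown's cycle has
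bonus $-1$. At the other, these bonuses are exchanged. Apply Lemma~\ref{lem:price}.

\emph{The set $\mathcal{U}$.}
A hospital has at most one seat in each component. Thus, a balanced matching places
exactly one doctor in each seat, namely its owner or the owner of an in-neighbor.
So the balanced matchings are obtained by choosing, in each component, either no
cycle or one directed cycle along which the owners move.

Let $\mathcal{U}$ consist of the balanced matchings in which, for each occurrence of
an unknown, the path of the occurrence is used if and only if the cycle of the
unknown is used. In any other balanced matching, some hospital has bonus $-1$.
Hence, $\mathcal{U}$ is sufficient by Lemma~\ref{lem:price}. Give an unknown the
value $1$ when its cycle is used. A directed cycle in the component of $z = x + y$
consists of the $z$-path and exactly one of the other two paths. Therefore,
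$\mathcal{U}$ corresponds bijectively to the solutions.

In a member of $\mathcal{U}$, each hospital $h$ either has $\beta(h)$, or has only
visitors and bonus $1$. Let $\sigma,\mu \in \mathcal{U}$, and suppose that $\sigma$
weakly dominates $\mu$ via $h$. Then $\sigma(h)$ consists of visitors. Any of them
with a list of length two must also be in $\mu(h)$, since otherwise $\mu$ gives her
her first choice. If $h$ has capacity two, this applies to the visitor from the
unknown's cycle. Both seats of $h$ have in-degree one, so we obtain the
contradiction $\mu(h) = \sigma(h)$. The same contradiction arises when $h$ is a seat
$r$ or $r'$. Thus, $h$ is the extra seat of an arrow $x \to y$. This hospital gains
exactly when $\sigma_x = 1$ and $\mu_x = 0$. In that case, its visitor weakly prefers
it to her position in $\mu$ exactly when $\mu_y = 1$. Since $\mu_y = 1$ implies
$\mu_x = 0$, we have proved \eqref{eq:arrow}.

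By \eqref{eq:arrow}, we obtain a labeling whose labels are the tails of arrows. Let
$\Out(\mu)$ be the set of tails $x$ with $\mu_x = 1$, and let $\In(\mu)$ be the set
of tails of arrows $x \to y$ with $\mu_y = 1$.

\emph{Non-existence.}
In what follows, every arrow has a new unknown on its left side. Take just the
three arrows $x_t \to x_{t+1}$. Then \eqref{eq:fix} says that $x_{t+1} \in A$ if and
only if $x_t \notin A$, for every $t$. This is impossible.

\emph{Hardness.}
Given a formula $\Phi(\mathsf{p},\mathsf{q})$, it is $\Sigma_2^p$-complete to decide
whether $\Phi(p,\cdot)$ is unsatisfiable for some assignment $p$ of the variables
$\mathsf{p}$~\cite{Stockmeyer}. Add to $\Eq(\Phi)$ new unknowns $m',m''$ and
$y_{i,b}$, for each variable $\mathsf{p}_i$ and $b \in \{0,1\}$, and the arrows
\[
y_{i,b} \to y_{i,1-b}, \qquad
y_{i,b} \to \langle \mathsf{p}_i = 1-b \rangle, \qquad
m \to m', \qquad m' \to m'', \qquad m'' \to m .
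\]
For each label other than $m$, there is a solution in which that label is the only
non-zero unknown apart from left sides of arrows. For these labels, \eqref{eq:fix}
therefore reads
\[
y_{i,b} \in A \Leftrightarrow y_{i,1-b} \notin A, \qquad
m' \in A \Leftrightarrow m \notin A, \qquad
m'' \in A \Leftrightarrow m' \notin A .
\]
So $A$ selects an assignment $p$ by $y_{i,p_i} \in A$, and $m'' \in A$ if and only if
$m \in A$. By (S2), the condition for the remaining label is that $m \in A$ if and
only if $m'' \notin A$ and $\Phi(p,\cdot)$ is satisfiable. For a given $p$, these
conditions can be met exactly when $\Phi(p,\cdot)$ is unsatisfiable.

\emph{Membership.}
Apply Lemma~\ref{lem:label} to the set of all matchings, with the pairs $(h,S)$ of a
hospital and a feasible set as labels. Here $\Out(\mu)$ consists of the pairs
$(h,\mu(h))$, and $\In(\mu)$ consists of the pairs with $S \succ_h \mu(h)$ and
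$h \succsim_d \mu(d)$ for all $d \in S$. For fixed $c$, there are polynomially many
labels. Guess $A$ and, for each of its labels, a matching showing that the label
belongs to the right side of \eqref{eq:fix}. The opposite inclusion is a universal
statement over matchings with a polynomial-time test.
\end{proof}

With large capacities, three hospitals can represent a digraph of exponential size.

\begin{theorem} \label{thm:weak}
From a succinct digraph $\Gamma$, we can construct in polynomial time a standard
market with three hospitals and doctors' lists of length two whose vNM sets for weak
(equivalently, super weak) domination are in bijection with the kernels of $\Gamma$.
\end{theorem}
\begin{proof}
Let $\xi_t$ be the vector of unknowns of $\Eq(\Phi_t)$, and let $m_t$ be its unknown
$m$. Let $\hat u_t$ and $\hat v_t$ be the subvectors
$(\langle \mathsf{u}_i = b \rangle)_{i,b}$ and
$(\langle \mathsf{v}_i = b \rangle)_{i,b}$ of $\xi_t$, where $i \in [n]$ and
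$b \in \{0,1\}$. Put $\xi := (\xi_0,\xi_1,\xi_2)$, and write the three systems
together as $N\xi = 0$. Call a $0/1$ solution \emph{admissible} if
$m_0 + m_1 + m_2 \le 1$. By (S1), a non-zero admissible $\xi$ has $m_t = 1$ for
exactly one $t$, called its \emph{type}, and its other two parts are zero. By (S2),
it determines a pair $(u(\xi),v(\xi)) \in R_t$, and all pairs in $R_t$ arise in this
way.

\emph{Construction.}
Define an integer linear map $L_t$ with four blocks by
\[
L_t \xi := \bigl(\,
\xi_t + (m_{t+1} + m_{t+2})\mathbf{1},\ \
\xi_{t+1} + m_{t+2}\mathbf{1},\ \
\xi_{t+2},\ \
\hat v_t + \hat u_{t+1} + m_{t+2}\mathbf{1} \,\bigr).
\]
For non-zero admissible $\xi$, this is the $0/1$ vector
\begin{equation} \label{eq:table}
L_t \xi =
\begin{cases}
(\xi_t,\ 0,\ 0,\ \hat v_t) & \text{for type } t,\\
(\mathbf{1},\ \xi_{t+1},\ 0,\ \hat u_{t+1}) & \text{for type } t+1,\\
(\mathbf{1},\ \mathbf{1},\ \xi_{t+2},\ \mathbf{1}) & \text{for type } t+2.
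\end{cases}
\end{equation}
Let $U_t$ index the coordinates of $L_t\xi$, and let $U$ be the disjoint union of
$U_0,U_1,U_2$. We regard $\mathbb{Z}^{U_t}$ as a subset of $\mathbb{Z}^U$. Any integer
vector $\xi$ can be recovered from $L_t\xi$ by reading the third, second, and first
blocks in this order and subtracting. Thus, there is an integer linear map $P_t$ with
$P_t L_t \xi = \xi$ for all $\xi$. For $x \in \mathbb{Z}^{U_t}$, define
\[
F_t x := (P_t x,\ x - L_t P_t x,\ \delta_t N P_t x),
\]
where $\delta_0 := 1$, $\delta_1 = \delta_2 := 0$, and the middle part is taken in
$\mathbb{Z}^U$.

The hospitals are $h_0,h_1,h_2$. For each $k \in U_t$, there are two doctors $d_k$ and
$d_k'$. With $e_k \in \mathbb{Z}^U$ the unit vector, their lists and vectors are
\[
d_k \colon h_t \succ h_{t+1}, \quad a(d_k) := (e_k, F_t e_k);
\qquad
d_k' \colon h_{t+1} \succ h_t, \quad a(d_k') := (e_k, 0).
\]
The first block of $L_t\xi$ has a coordinate $k$ equal to $m_t + m_{t+1} + m_{t+2}$,
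and the second has a coordinate $l$ equal to $m_{t+1} + m_{t+2}$. Set
$b_{h_t}(d_k') := 2$ and $b_{h_t}(d_l') := -1$. All other bonuses are zero. Apply
Lemma~\ref{lem:price}, and let $\mathcal{U}$ be the set of balanced matchings. It is
sufficient by (P1) and (P2).

\emph{Balanced matchings.}
Consider an assignment of every doctor to a hospital on her list. Let
$x_t \in \{0,1\}^{U_t}$ indicate which doctors $d_k$ are at their second choice, and
define $x_t'$ in the same way for the doctors $d_k'$. The assignment is balanced in the
first part of the vectors $a(d)$ exactly when $x_t = x_t'$ for all $t$. In this case,
all hospitals also have the right number of doctors. In the second part, the sum at
$h_t$ differs from that in $\beta$ by $F_{t-1}x_{t-1} - F_t x_t$. Thus, the remaining
condition is
\begin{equation} \label{eq:balance}
F_0 x_0 = F_1 x_1 = F_2 x_2 .
\end{equation}
If \eqref{eq:balance} holds, then the vectors $P_t x_t$ have a common value $\xi$. The
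middle parts are equal and have disjoint supports, so they vanish and $x_t = L_t\xi$.
The last parts give $N\xi = 0$. Every coordinate of $\xi$, as well as $m_0+m_1+m_2$,
is a coordinate of some $x_t$. Hence, $\xi$ is admissible. Conversely, for admissible
$\xi$, the $0/1$ vectors $x_t := L_t\xi$ satisfy $F_t x_t = (\xi,0,0)$. We may therefore
identify $\mathcal{U}$ with the set of admissible vectors, and $\beta$ with zero.

\emph{Domination.}
The bonus of $h_t$ is $0$ in $\beta$, is $2$ for type $t$, and is $1$ for the other two
types. By (P1) and (P3), $\beta$ neither dominates nor is dominated by a member of
$\mathcal{U}$.

Let $\xi,\eta$ be distinct non-zero admissible vectors. A visitor of $h_t$ in $\xi$
weakly prefers $h_t$ to her position in $\eta$ exactly when she is at $h_t$ in $\eta$.
The other doctors of $h_t$ are at their first choice. Hence, $\xi$ weakly dominates
$\eta$ via $h_t$ if and only if $h_t$ strictly prefers $\xi$ and
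\[
L_t \xi \le L_t \eta, \qquad L_{t-1}\xi \le L_{t-1}\eta .
\]
By \eqref{eq:table} and (S3), the first inequality forces the type of $\xi$ to come
strictly before that of $\eta$ in the order $t,t+1,t+2$. The second forces the same in
the order $t+2,t,t+1$. So $\xi$ has type $t$ and $\eta$ has type $t+1$. For these
types, $h_t$ strictly prefers $\xi$ by (P3), and the second inequality holds by the
last two rows of \eqref{eq:table} applied to $L_{t-1}$. By the first two rows, the
first inequality holds exactly when $v(\xi) = u(\eta)$.

Consequently, we obtain a labeling by giving empty sets to $\beta$ and setting
$\Out(\xi) := \{(t,v(\xi))\}$ and $\In(\xi) := \{(t-1,u(\xi))\}$ for $\xi$ of type $t$.
It satisfies (L1) and (L2), and Lemma~\ref{lem:layers} applies.
\end{proof}

Under strong domination, an objecting hospital must replace all of its doctors. The
argument of Lemma~\ref{lem:price} then fails, and we use a different construction.

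\begin{theorem} \label{thm:strong}
From a succinct digraph $\Gamma$, we can construct in polynomial time a standard market
whose vNM sets for strong domination are in bijection with the kernels of $\Gamma$.
Moreover, some standard market with capacities at most two has no vNM set for strong
domination.
\end{theorem}
\begin{proof}
Add the clause $x \vee \neg x$ to $\Phi_t$ for each of its variables $x$, so that every
literal occurs in a clause.

\emph{Construction.}
A \emph{shelter with $k$ places} is a hospital of capacity $k+1$ together with a
doctor, its \emph{keeper}, who accepts no other hospital. At the shelter, the keeper has
weight $1$ and all other doctors have weight $0$. The market has
\begin{itemize}
\item a hospital $h_t$ of capacity $n$ for each $t$;
\item a hospital $g_\ell$ of capacity one for each literal $\ell$ of the three formulas;
\item a shelter $s_Q$ with $|Q|-1$ places for each clause $Q$;
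\item a shelter $s_{t,i,b}$ with one place for each $t$, $i \in [n]$, and
$b \in \{0,1\}$.
\end{itemize}
Apart from the keepers, the doctors are
\begin{itemize}
\item a doctor $p_t$ for each $t$, who accepts only $h_t$;
\item $n-1$ \emph{fillers of layer $t$} for each $t$, with list $h_t \succ h_{t+1}$;
\item a \emph{code doctor} $c_{t,i,b}$ for each $t,i,b$, with list
$s_{t,i,b} \succ h_t$;
\item a \emph{variable doctor} for each variable $x$ of $\Phi_t$, with list
$g_x \succ g_{\neg x} \succ h_t$;
\item the \emph{guards}. A guard of a literal $\ell$ at a shelter $s$ has list
$s \succ g_\ell$. Each literal $\ell$ has a guard at $s_Q$ for each clause $Q$
containing $\neg\ell$. In addition, the literal $\mathsf{v}_i = b$ of $\Phi_t$ has a
guard at $s_{t,i,b}$, and the literal $\mathsf{u}_i = b$ of $\Phi_t$ has a guard at
$s_{t-1,i,b}$.
\end{itemize}
At $g_\ell$, the guards have weight $1$ and the variable doctor has weight $0$. The
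\emph{helpers} of $h_t$ are the variable doctors of $\Phi_t$ and the fillers of layer
$t-1$. At $h_t$, the doctor $p_t$ has weight $4n-1$, code doctors have weight $4$,
helpers have weight $2$, and fillers of layer $t$ have weight $0$. Thus, $h_t$ ranks
its feasible sets as follows.
\begin{description}
\item[(W1)] A set that omits $p_t$ and does not consist of $n$ code doctors is worse
than every set containing $p_t$.
\item[(W2)] A set of $n$ code doctors is better than every set drawn from $p_t$ and the
fillers of layer $t$. It is worse than $\{p_t,d\}$ whenever $d$ is a helper or a code
doctor.
\end{description}
Write $\code_t(v) := \{c_{t,i,v_i} \mid i \in [n]\}$.

\emph{Undominated matchings.}
A doctor $d$ \emph{desires} $h$ in $\mu$ if $h \succ_d \mu(d)$. A hospital is
\emph{quiet} in $\mu$ if no matching strongly dominates $\mu$ via it. A shelter that has
its keeper is quiet. A hospital $g_\ell$ is quiet if it has a doctor and all the guards
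that it prefers to her are in their shelters. By (W1), $h_t$ is quiet if it has $p_t$
and fewer than $n$ code doctors desire it.

Let $\beta$ send all keepers and code doctors to their shelters, each $p_t$ to $h_t$,
and the favorite guard of each $g_\ell$ to $g_\ell$. All other doctors are unmatched.
Let $\mathcal{B}$ consist of $\beta$ and the matchings obtained from $\beta$ by one
operation of either of the following kinds.
\begin{description}
\item[(B1)] Move one helper or code doctor of some $h_t$ to $h_t$.
\item[(B2)] Choose a literal $\ell$ and a doctor $d$ acceptable to $g_\ell$. Send $d$ to
$g_\ell$, and send all guards that $g_\ell$ prefers to $d$ to their shelters. A code
doctor whose place is taken becomes unmatched.
\end{description}
The guards of one literal have distinct shelters, so (B2) yields a matching and
displaces at most one code doctor. Since $n \ge 2$, all hospitals are quiet in every
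member of $\mathcal{B}$. Hence, the set $\mathcal{U}$ of matchings that no member of
$\mathcal{B}$ strongly dominates is sufficient. For $\mu \in \mathcal{U}$, define
\begin{align*}
\Out(\mu) &:= \{(t,v) \mid \mu(h_t) = \code_t(v)\},\\
\In(\mu) &:= \{(t,u) \mid \code_t(u) \succ_{h_t} \mu(h_t)
\text{ and all doctors in } \code_t(u) \text{ desire } h_t \text{ in } \mu\}.
\end{align*}

\emph{Structure of $\mathcal{U}$.}
Let $\mu \in \mathcal{U}$. Every shelter has its keeper, because otherwise $\beta$
dominates $\mu$. Every $g_\ell$ is quiet, because each doctor acceptable to it is its
partner in some member of $\mathcal{B}$.

Suppose that $p_t \notin \mu(h_t)$. Since $\beta$ does not dominate $\mu$, (W1) shows
that $\mu(h_t)$ consists of $n$ code doctors. By (B1) and (W2),
\begin{equation} \label{eq:desire}
\text{no helper or code doctor of $h_t$ desires $h_t$ in $\mu$.}
\end{equation}
In particular, each variable doctor of $\Phi_t$ is at one of her two hospitals $g_\ell$.
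Declare this literal $\ell$ true. Since $g_\ell$ is quiet, all guards of a true literal
are in their shelters. If all literals of a clause $Q$ of $\Phi_t$ were false, then
$s_Q$ would have $|Q|$ guards in its $|Q|-1$ places. So we have a satisfying assignment
of $\Phi_t$, which gives a pair $(u,v) \in R_t$.

The place at $s_{t,i,v_i}$ is taken by a guard, so \eqref{eq:desire} puts $c_{t,i,v_i}$
at $h_t$. Thus, $\mu(h_t) = \code_t(v)$. Again by \eqref{eq:desire}, the $n-1 \ge 1$
fillers of layer $t-1$ are at $h_{t-1}$. Hence, $\mu(h_{t-1})$ does not consist of $n$
code doctors, so it contains $p_{t-1}$ and has no room for anyone else. The place at
$s_{t-1,i,u_i}$ is also taken by a guard, so all doctors in $\code_{t-1}(u)$ are
unmatched. By (W2), $(t-1,u) \in \In(\mu)$. This proves (L1).

We next check that $\Out$ and $\In$ form a labeling. If
$\Out(\sigma) \cap \In(\mu) \neq \emptyset$, then $\sigma$ strongly dominates $\mu$ by
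Lemma~\ref{lem:via}. Conversely, let $\sigma \in \mathcal{U}$ strongly dominate
$\mu \in \mathcal{U}$. It does so via some $h_t$, since the other hospitals are quiet.
If $p_t \in \sigma(h_t)$, then $p_t \notin \mu(h_t)$. By \eqref{eq:desire},
$\sigma(h_t)$ then contains only $p_t$ and fillers of layer $t$, contradicting (W2).
Hence, $p_t \notin \sigma(h_t)$. The preceding two paragraphs, applied to $\sigma$, give
$\sigma(h_t) = \code_t(v)$ for some $v$, and so
$(t,v) \in \Out(\sigma) \cap \In(\mu)$.

\emph{Property (L2).}
Let $(u,v) \in R_t$, and extend it to a satisfying assignment of $\Phi_t$. Obtain $\mu$
from $\beta$ as follows. Send each variable doctor of $\Phi_t$ to the hospital of her
true literal, and send all guards of these literals to their shelters. Each $s_Q$ has
room for them, since $Q$ is satisfied. The displaced code doctors are those in
$\code_t(v)$ and $\code_{t-1}(u)$. Give $\code_t(v)$ to $h_t$, and leave $p_t$ and
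$\code_{t-1}(u)$ unmatched. Finally, send the fillers of layer $t-1$ to $h_{t-1}$.

The shelters, the hospitals $g_\ell$, and $h_{t+1}$ are quiet in $\mu$ by the criteria
above. Only $p_t$ and the fillers of layer $t$ desire $h_t$, so $h_t$ is quiet by (W2).
By (W1) and (W2), the only feasible set of doctors desiring $h_{t-1}$ that this hospital
prefers to $\mu(h_{t-1})$ is $\code_{t-1}(u)$. No member of $\mathcal{B}$ gives it this
set. Therefore, $\mu \in \mathcal{U}$, $(t,v) \in \Out(\mu)$, and
$\In(\mu) = \{(t-1,u)\}$. Lemma~\ref{lem:layers} now gives the first statement.

For the second statement, let $n = 2$, and let $\Gamma$ consist of a loop at every
vertex. It has no kernel. Each $\Phi_t$ can be taken to consist of the clauses
$\mathsf{u}_i \vee \neg\mathsf{v}_i$ and $\neg\mathsf{u}_i \vee \mathsf{v}_i$. Then all
clauses have two literals, and all capacities are at most two.
\end{proof}

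\begin{theorem} \label{thm:main}
For each of strong, weak, and super weak domination, deciding whether a standard market
has a vNM set is NEXP-complete. For weak and super weak domination, this holds even with
three hospitals and doctors' lists of length two. For all three relations, the problem
remains NEXP-complete in markets with ties and matroid constraints whose independence
tests and preference comparisons are given by circuits.
\end{theorem}
\begin{proof}
Hardness follows from Lemma~\ref{lem:kernel} and Theorems~\ref{thm:weak}
and~\ref{thm:strong}. Note that a standard market can be described by circuits of
polynomial size. In any market, there are at most $(|H|+1)^{|D|}$ matchings and
$2^{|D|+|H|}$ coalitions. In exponential time, we can therefore construct the domination
digraph, guess a set of matchings, and check that it is a kernel.
\end{proof}

We close with two consequences. First, the nondeterministic time hierarchy theorem gives
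$\mathrm{NP} \neq \mathrm{NEXP}$, so the problems in Theorem~\ref{thm:main} are not even
in NP. In contrast, the variant with domination by pairs has a unique solution in every
standard market, and a description of it can be found in polynomial time~\cite{EM,FZ}.
Second, the digraph on $\{0,1\}^n$ whose arcs flip the first bit has $2^{2^{n-1}}$
kernels and a circuit of size $O(n)$. Both constructions use a number of doctors that is
linear in the size of the circuit. Hence, for each relation, there are standard markets
with $O(n)$ doctors and $2^{2^{n-1}}$ vNM sets.

Our results do not settle markets with two hospitals, one-to-one markets with ties, or
the exact complexity for strong domination under a fixed capacity bound.

\end{document}
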